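# Limits of Estimating Implicit Regularization: Early Stopping in Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient matching estimates implicit regularization by fitting a penalty that cancels the loss gradient left at the end of training. For early-stopped least squares, a single *label-free* penalty, which depends on the inputs but not on the labels, does this exactly. We show how badly this can fail for logistic regression, trained from zero by $T$ steps of gradient descent with step size $\eta\le1/\beta$, where $\beta$ is the smoothness constant.

For every $\varepsilon>0$ and even dimension $p\ge4$, we construct a design, step size and stopping time for which $2^{p/2-1}$ binary labelings produce exactly the same weights. Pooled over these labelings, no label-free penalty explains more than a fraction $\varepsilon$ of the squared gradient. Any $r\le p$ such penalties, with coefficients refitted to each labeling, explain at most $2r/(p-2)+\varepsilon$, whereas $r/p$ is always attainable.

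Two further results allow soft labels. For $T\ge3$, an exact label-free penalty exists if and only if every two inputs are parallel or orthogonal. The worst-case relative error of the best label-free penalty has order $\min\{1,(\eta\beta)^2(T-1)(T-2)\}$.

## 1 Introduction

A training procedure is easier to understand when its effect can be written as a penalty on the weights. Early stopping in least squares is the standard example. Each iterate of gradient descent minimizes the loss plus a quadratic form determined by the inputs [2].

Rudoler, Tan, Hooker and Kording [1] propose to estimate such penalties from trained models, by regressing the residual loss gradient on the gradients of candidate regularizers. Holding the inputs fixed and redrawing the labels, they recover the least-squares penalty exactly. Their framework allows nonparametric classes of regularizers, with guarantees relative to the best member of the class.

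This leaves open how good the best member can be. When the fit is poor, one would hope to repair it with a richer class or more training runs. Earlier impossibility results [4, 5] do not settle this for regularizers tailored to the inputs, and the least-squares penalty is of that kind. Appendix D discusses these results.

We consider all label-free regularizers at once, and replace the squared loss by the logistic loss. The model is still linear, the loss is convex, and the gradients are exact. Our contributions, all for gradient descent from zero with $\eta\le1/\beta$, are:

- **A ceiling on gradient matching.** On a constructed design with binary labels, at a chosen stopping time, every label-free regularizer has pooled fit near or below zero. Explaining a fixed fraction of the gradient takes $\Omega(p)$ refitted linear coefficients or bits of label information (Theorem 1).
- **A ceiling on retraining.** At earlier stopping times on that design, retraining with any label-free regularizer matches the original predictions no better than chance on the inputs whose labels vary (Theorem 1).
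- **The designs that admit a regularizer.** With soft labels and $T\ge3$, these are exactly the designs whose rows are pairwise parallel or orthogonal (Theorem 2).
- **The best possible accuracy.** With soft labels, we determine the worst-case error of gradient matching and of retraining up to absolute constants, for every $\eta$ and $T$ (Theorem 3).

## 2 Modeling early stopping with a regularizer

### 2.1 Framework

**Setup.** Let $X\in\mathbb R^{n\times p}$ be nonzero, with rows $x_i$. We use the loss $\ell(v,y)=\log\cosh v-yv$. For $y=\pm1$ it equals $\log(1+e^{-2yv})-\log2$, the logistic loss with logit $2v$. Values $y\in[-1,1]$ are soft labels. The training loss is

$$
\mathcal L_y(\theta)=\sum_i\ell(\langle x_i,\theta\rangle,y_i)=A(\theta)-\langle b,\theta\rangle,\qquad b=X^\top y .
$$

The function $A$ is convex and $\beta$-smooth for $\beta=\|X^\top X\|$, and $\nabla A(0)=0$. Labels enter only through $b$, so we index by either $y$ or $b$. Gradient descent is

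$$
\theta_0=0,\qquad\theta_{j+1}=\theta_j+\eta\,(b-\nabla A(\theta_j)),\qquad0<\eta\le1/\beta. \tag{1}
$$

**Label-free regularizers.** A regularizer is a function $\mathcal R:\mathbb R^p\to(-\infty,\infty]$ that is finite somewhere. It is *label-free* if the same function is used for every label vector. It may depend arbitrarily on $X$, $\eta$, $T$ and the label distribution, and it need not be convex.

Every penalty fitted at an endpoint in [1] is a linear combination of label-free candidates. Some restriction on labels is needed, since $\mathcal R=-\mathcal L_y$ always matches gradients.

**Evaluating a regularizer.** We use two tests from [1]. The first is the gradient fit, pooled over a distribution of labels:

$$
R^2_{\rm grad}=1-\frac{\mathbb E_y\|\nabla\mathcal L_y(\theta_T(y))+\nabla\mathcal R(\theta_T(y))\|^2}{\mathbb E_y\|\nabla\mathcal L_y(\theta_T(y))\|^2}.
$$

This is the score with unlimited training endpoints. The second test is retraining, which compares $\theta_T(y)$ with a global minimizer $\theta_{\mathcal R}(y)$ of $\mathcal L_y+\mathcal R$. Our lower bounds hold for every choice of minimizers. If none exists, we count the error as infinite.

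### 2.2 Obstructions to identification

**Colliding endpoints.** If two labelings give the same weights, a label-free regularizer has only one gradient to offer for both. Regularized minimization also obeys a monotonicity law. Adding the optimality inequalities for $b$ and $b'$ gives

$$
\langle b-b',\ \theta_{\mathcal R}(b)-\theta_{\mathcal R}(b')\rangle\ge0. \tag{2}
$$

**Example: reversing the effect of a label.** Perturb $b$ in a direction $e$. With $\eta=\beta=1$, the first-order response obeys

$$
z_{j+1}=(I-\nabla^2A(\theta_j))z_j+e .
$$

The matrix here can be any orthogonal projection. Take $e=(1,0)$ and ten steps without curvature. In the next four steps, project onto the lines spanned by $(1,1)$, $(0,1)$, $(-1,1)$ and $(1,0)$. Then

$$
z_{10}=(10,0),\quad z_{11}=(6,5),\quad z_{12}=(1,5),\quad z_{13}=(-1,2),\quad z_{14}=(0,0). \tag{3}
$$

The response opposes the perturbation at step 13 and vanishes at step 14. Our main task is to make an actual logistic loss behave this way, exactly and for finite label changes.

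**Circulation.** As $b$ travels around a closed curve, a regularized minimizer satisfies $\oint\langle\theta_{\mathcal R},db\rangle=0$. A nonzero value of $\oint\langle\theta_T,db\rangle$ forces an error in both tests (Lemma 1). This obstruction can appear long before endpoints collide.

## 3 Theoretical Studies

**When no regularizer fits.** Appendix A realizes the pattern (3) in $k=p/2-1$ planes at once. One further coordinate acts as a clock, switching curvature on at four moments and then nearly stopping. The last coordinate supplies the offsets that set those moments.

At the stopping time, the weights do not depend on $k$ marked labels, while the gradient consists almost entirely of those labels. Hence $r$ refitted candidates achieve $R^2_{\rm grad}\le r/k+\varepsilon$. In least squares, one candidate achieves $R^2_{\rm grad}=1$. For a general smooth convex loss, fourteen steps in three dimensions already make the best label-free fit exactly zero.

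**When a regularizer fits exactly.** One or two steps of gradient descent always have an exact label-free regularizer. From the third step on, Hessians at different iterates multiply, and their failure to commute creates circulation. Appendix B shows that with soft labels this always happens once two rows are neither parallel nor orthogonal.

**How quickly the fit deteriorates.** For short training, Appendix C gives an explicit regularizer with relative error $O((\eta\beta T)^2)$. A two-dimensional logistic problem with soft labels shows that this order is optimal for $T\ge3$. The worst-case value of $1-R^2_{\rm grad}$ for the best regularizer therefore has order $\min\{1,(\eta\beta T)^4\}$ for $T\ge3$.

## 4 Conclusions

The exact recovery in [1] does not extend from least squares to logistic regression, even approximately in the worst case. A poor gradient fit can persist under every label-free family and any number of endpoints. Early stopping differs here from dropout on the inputs of a generalized linear model, whose expected loss is exactly the original loss plus a label-free penalty [3].

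The strongest failure is a worst-case construction. Its stopping time is tuned, its features have very different scales, and the varying labels are a small part of the sample. We do not bound the sample size or number of steps that it needs. For generic designs we prove only that exact recovery fails, and the size of that failure remains open.

## A Colliding endpoints

### A.1 Logistic case

**Theorem 1 (Ceiling on gradient matching and retraining).** Let $k\ge1$, $p=2k+2$ and $0<\varepsilon<1$. There are a design $X$ with marked rows $x_1,\dots,x_k$, fixed $\pm1$ labels on its other rows, a step size $\eta\le1/\beta$ and a time $T$ with the following properties. Here $y$ denotes the marked labels, drawn uniformly from $\{\pm1\}^k$.

**(a)** The endpoint $\theta_T(y)=\hat\theta$ is the same for all $y$, and

$$
-\nabla\mathcal L_y(\hat\theta)=g_0+\delta\sum_{i=1}^ky_ie_i ,
$$

where $\delta>0$, the $e_i$ are orthonormal and orthogonal to $g_0$, and $\|g_0\|\le\varepsilon\delta/3$.

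**(b)** Every label-free regularizer differentiable at $\hat\theta$ has $R^2_{\rm grad}\le\varepsilon$.

**(c)** For any $r$ such regularizers and any coefficients $\lambda_l(y)$, the penalty $\sum_{l\le r}\lambda_l(y)\mathcal R_l$ has $R^2_{\rm grad}\le r/k+\varepsilon$. If the list of $r$ regularizers is itself chosen from $2^B$ fixed lists after seeing $y$, then $R^2_{\rm grad}\le(2r+3B)/k+\varepsilon$.

**(d)** For at least $T/100$ times $S<T$, we have $y_i\langle x_i,\theta_S(y)\rangle<0$ for all $y$ and all $i\le k$. At each such time, and for every label-free $\mathcal R$, the models $\theta_{\mathcal R}(y)$ and $\theta_S(y)$ classify $x_i$ differently for at least half of the pairs $(y,i)$. Ties are classified as $+1$.

The first bound in (c) is optimal up to a factor approaching two. In any problem, the $r\le p$ linear penalties given by the coordinates with largest mean squared gradient achieve $R^2_{\rm grad}\ge r/p$.

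**Proof.**

*The design.* Write $\theta=(w,u,z^1,\dots,z^k)$ with $z^i\in\mathbb R^2$. Put

$$
e=(1,0),\qquad w_*=\operatorname{artanh}\tfrac12,\qquad t_*=13.1,\qquad t_j=9+j\quad(1\le j\le4).
$$

Let $n_1,n_2,n_3$ be unit normals to $(1,1)$, $(0,1)$, $(-1,1)$, and let $n_4=(-\alpha,1)/\sqrt{1+\alpha^2}$. We specify each row by the linear form $\langle x,\theta\rangle$.

| Rows | $\langle x,\theta\rangle$ | Label |
|---|---|---|
| $4N$ anchors | $w$ | $+1$ on $3N$ rows, $-1$ on $N$ rows |
| one clock | $\gamma u-2\gamma^2t_*w/w_*$ | $+1$ |
| $8k$ gates, indexed by $i,j,\pm$ | $\omega^{-1}\big(u/(2\gamma)-t_jw/w_*\pm\langle n_j,z^i\rangle\big)$ | $+1$ |
| $k$ marked rows | $\delta\langle e,z^i\rangle$ | $y_i$ |

Set $\delta=\gamma^{-1/2}$. We will choose $\omega$, $\gamma$, $N$ and $T$ in that order, and then $\alpha$ and $\eta$.

*Symmetry.* Negating $z^i$ exchanges the two gates in each of its pairs. On the marked row it has the same effect as flipping $y_i$. When all $y_i=1$, the loss is also invariant under permutations of the blocks.

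Gradient descent and gradient flow from zero therefore have the form

$$
(w,u,y_1z,\dots,y_kz),
$$

with $(w,u,z)$ independent of $y$. We take all $y_i=1$ and write $\zeta=z/\delta$.

*Sign conditions.* Let $K=[-\frac14,\frac14]\times[13.2,15]$. A continuous function $\zeta(\alpha,t)$ on $K$ has property $(\star)$ if

$$
\begin{aligned}
&\zeta_1<0\ \text{ for }t\le13.4, &&\zeta_1>0\ \text{ for }t=15,\\
&\zeta_2>0\ \text{ for }\alpha=-\tfrac14, &&\zeta_2<0\ \text{ for }\alpha=\tfrac14 .
\end{aligned}
$$

By compactness, $(\star)$ survives small uniform perturbations. All limits below are uniform in $\alpha$.

We also use a stability estimate. Suppose $\dot\zeta=f-H\zeta$ and $\dot\chi=\tilde f-\tilde H\chi$ both start at zero, with $H(t),\tilde H(t)\succeq0$. Differentiating the squared norms gives

$$
\|\chi(t)\|\le\int_0^t\|\tilde f\|,\qquad
\|\zeta(t)-\chi(t)\|\le\int_0^t\big(\|f-\tilde f\|+\|H-\tilde H\|\,\|\chi\|\big). \tag{4}
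$$

*Step 1: choose $\omega$.* Let $q(t)=2\omega^{-2}\operatorname{sech}^2(t/\omega)$, and consider

$$
\dot\zeta=e-\sum_{j=1}^4q\big(\min(t,t_*)-t_j\big)\,n_jn_j^\top\zeta,\qquad\zeta(0)=0. \tag{5}
$$

Let $W_j=[t_j-\sqrt\omega,\,t_j+\sqrt\omega]$, and let $\omega\to0$. The integral of the $j$th coefficient over $W_j$ is $4\omega^{-1}\tanh(\omega^{-1/2})\to\infty$. Outside $W_j$, that coefficient is at most $2\omega^{-2}\operatorname{sech}^2(\omega^{-1/2})\to0$.

Delete the $j$th term outside $W_j$, and delete the drift $e$ inside the four windows. By (4), this changes the solution by $o(1)$. The modified solution drifts along $e$ outside the windows, and is multiplied by $I-(1-o(1))n_jn_j^\top$ across $W_j$.

In the limit it follows (3), reaching $(-1,2)$ just before the last projection, which is onto the line through $(1,\alpha)$. Thus the solution of (5) converges uniformly on $K$ to

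$$
\frac{2\alpha-1}{1+\alpha^2}\,(1,\alpha)+(t-13,\,0).
$$

The scalar factor lies in $[-\frac32,-\frac8{17}]$, so this limit has $(\star)$. Fix $\omega$ so that the solution of (5) has $(\star)$.

*Step 2: choose $\gamma$.* Freeze $w=w_*$ and run gradient flow in the other coordinates. Put $s=u/(2\gamma)$, and let $v=2\gamma^2(s-t_*)$ be the value of the clock row. Then

$$
\dot u=\gamma(1-\tanh v)+\rho,\qquad0\le\rho\le\frac{8k}{\gamma\omega},
$$

where $\rho$ comes from the gates.

Let $\gamma\to\infty$. We always have $0\le\dot s\le1+o(1)$. For each fixed $d>0$, we have $\dot s=1+o(1)$ when $s\le t_*-d$, and $\dot s=o(1)$ when $s\ge t_*+d$. Hence $s(t)\to\min(t,t_*)$ uniformly on $[0,15]$.

Combining the two gates in each pair gives the exact equation

$$
\dot\zeta=\big(1-\tanh(\delta^2\zeta_1)\big)e-\sum_j\bar q_j\,n_jn_j^\top\zeta ,
$$

where $\bar q_j\ge0$ is the average of $q$ between the two points $s-t_j\pm\delta\langle n_j,\zeta\rangle$. By (4), $\|\zeta\|\le30$. Since $\delta\to0$ and $q$ is Lipschitz, the coefficients converge uniformly to those of (5). By (4) again, the solutions converge uniformly too.

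It remains to show that the clock nearly stops. We have $\dot v=\gamma\dot u\ge2\gamma^2/(1+e^{2v})$ and $v(0)=-2\gamma^2t_*$. Integrating, for $t\ge13.2$,

$$
e^{2v}\ \ge\ v+\tfrac12e^{2v}\ \ge\ 2\gamma^2(t-t_*)\ \ge\ \gamma^2/5 .
$$

Therefore $|\partial_u\mathcal L|=\dot u\le(10+8k/\omega)/\gamma=o(\delta)$ on $K$. Fix $\gamma$ so that $(\star)$ holds and $|\partial_u\mathcal L|\le\varepsilon\delta/6$ on $K$.

*Step 3: choose $N$.* Now run the full flow from zero, writing $\theta=(w,\xi)$. The loss is

$$
4N\log\cosh w-2Nw+F(w,\xi).
$$

Here $F$ is convex, and its gradient and Hessian are bounded by a constant $C$ independent of $N$ and $\alpha$. We have

$$
\dot w=-4N(\tanh w-\tfrac12)-\partial_wF .
$$

For large $N$, the interval $[0,1]$ is invariant, and $4\operatorname{sech}^2w\ge1$ on it. Hence $|w(t)-w_*|\le e^{-Nt}+C/N$. The integral of this bound over $[0,15]$ tends to zero. By Grönwall's inequality, $\xi$ converges uniformly to the frozen flow of Step 2.

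Differentiating the equation for $w$ gives

$$
\ddot w=-(4N\operatorname{sech}^2w+\partial_w^2F)\,\dot w-\langle\nabla_\xi\partial_wF,\dot\xi\rangle .
$$

The damping coefficient is at least $N$, and the last term has size at most $C^2$. So

$$
|\partial_w\mathcal L|=|\dot w|\le(2N+C)e^{-Nt}+C^2/N,
$$

which tends to zero on $K$. Fix $N$ so that the full flow has $(\star)$ and $\|(\partial_w\mathcal L,\partial_u\mathcal L)\|\le\varepsilon\delta/4$ on $K$.

*Step 4: choose $T$, $\alpha$ and $\eta$.* For $(\alpha,t)\in K$, run $T$ steps of size $\eta=t/T$. The gradient is bounded and Lipschitz, uniformly in $\alpha$. By the standard error bound for Euler's method, each iterate $\theta_S$ with $S\le T$ is within $O(1/T)$ of the flow at time $\eta S$.

Take $T\ge300$ large enough that the following hold throughout $K$:

- $\eta\le1/\beta$.
- The final value of $\zeta$, which is continuous in $(\alpha,t)$, has $(\star)$.
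- $\|(\partial_w\mathcal L,\partial_u\mathcal L)\|\le\varepsilon\delta/3$ at $\theta_T$.
- $\zeta_1<0$ at every step $S\le T$ with $\eta S\in[13.2,13.4]$.

The Poincaré–Miranda theorem says that a continuous map from a rectangle to $\mathbb R^2$ has a zero if its first component has opposite signs on one pair of opposite sides, and its second component has opposite signs on the other pair. So $(\star)$ gives a point $(\alpha,t)$ with $z=0$ at step $T$, and necessarily $t>13.4$. Fix this point.

*Proof of (a).* By symmetry, $\theta_T(y)=(w,u,0,\dots,0)$ for all $y$. At this point the paired gates cancel in the $z^i$ directions, so $-\nabla_{z^i}\mathcal L_y=\delta y_ie$. Let $e_i$ be the vector $e$ in block $i$, and let $g_0$ be the $(w,u)$ part of $-\nabla\mathcal L_y$.

*Proof of (b).* Write $g_y=-\nabla\mathcal L_y(\hat\theta)=g_0+\delta Y$, where $Y=\sum_iy_ie_i$. Then $\|g_y\|^2=\|g_0\|^2+k\delta^2$ for all $y$. The vector $\nabla\mathcal R(\hat\theta)$ does not depend on $y$, so the mean squared residual is at least the variance $k\delta^2$. Thus $R^2_{\rm grad}\le\|g_0\|^2/(k\delta^2)\le\varepsilon$.

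*Proof of (c).* Let $P$ project onto the span of the candidate gradients at $\hat\theta$. The best coefficients explain $\|Pg_y\|^2$, and

$$
\|Pg_y\|^2\le\delta^2\big(\|PY\|+\varepsilon/3\big)^2\le\delta^2\big(\|PY\|^2+\varepsilon k\big).
$$

Hence $R^2_{\rm grad}\le\mathbb E\|PY\|^2/k+\varepsilon$, even if $P$ depends on $y$. For fixed $P$, we have $\mathbb E\|PY\|^2=\sum_i\|Pe_i\|^2\le r$. This proves the first bound.

For the second, let $G$ be a standard Gaussian vector. For fixed $P$, the inequality $\cosh a\le e^{a^2/2}$ gives

$$
\mathbb E\,e^{\|PY\|^2/4}=\mathbb E\,e^{\langle PG,Y\rangle/\sqrt2}\le\mathbb E\,e^{\|PG\|^2/4}\le2^{r/2}.
$$

By Jensen's inequality, the expected maximum of $\|PY\|^2$ over $2^B$ projections is at most $4\log(2^{B+r/2})\le3B+2r$.

*Proof of (d).* At least $T/75-1\ge T/100$ steps $S<T$ have $\eta S\in[13.2,13.4]$. At those steps, $y_i\langle x_i,\theta_S(y)\rangle=\delta^2\zeta_1<0$.

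Pair the labelings that differ only in $y_i$. When $y_i$ rises from $-1$ to $+1$, the prediction of $\theta_S$ at $x_i$ falls from $+1$ to $-1$. By (2), the prediction of $\theta_{\mathcal R}$ cannot fall. So the two models disagree on at least one labeling in every pair. ∎

### A.2 General convex case

**Proposition 1 (Zero fit after fourteen steps).** There are a convex $1$-smooth function $A$ on $\mathbb R^3$ and vectors $b_\pm$ for which (1), with $\eta=1$ and $T=14$, gives the same endpoint with opposite nonzero loss gradients. With $b_\pm$ equally likely, the best label-free $R^2_{\rm grad}$ is exactly zero.

**Proof.** Let $z_j=(j,0)$ for $0\le j\le10$, and continue as in (3). For $j\le13$, put $\bar z_j=z_{j+1}-e$. This is an orthogonal projection of $z_j$, so $\langle z_j-\bar z_j,\bar z_j\rangle=0$.

For a large constant $h$, let $a_j=h(1-2^{-j})$. Define points and slopes by

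$$
\pi_j^\pm=(a_j,\pm\bar z_j),\qquad g_j^\pm=(a_j,\pm(z_j-\bar z_j))\qquad(0\le j\le13),
$$

together with $\pi_{14}=(a_{13},0,0)$ and $g_{14}=(h,0,0)$. To a point with first coordinate $a$, assign the value $a^2/2$. We claim that every listed pair $(\pi,g)$ and every listed point $\pi'$ satisfy

$$
a'^2/2\ \ge\ a^2/2+\langle g,\pi'-\pi\rangle .
$$

If $a'=a$, the inner product vanishes by the orthogonality above. If $a'\ne a$, the slack is at least $(a'-a)^2/2-O(1)$, which is positive for large $h$. For $g_{14}$ this uses $a'\le a_{13}\le h$.

The maximum $f$ of these affine functions is therefore convex, with $g\in\partial f(\pi)$ for every listed pair. Its Moreau envelope $A(\theta)=\min_\pi\{f(\pi)+\frac12\|\theta-\pi\|^2\}$ is convex and $1$-smooth, and satisfies $\nabla A(\pi+g)=g$.

Take $b_\pm=(h,\pm e)$. Since $a_j+h=2a_{j+1}$, induction gives $\theta_j=\pi_j^\pm+g_j^\pm$ for $j\le13$. Then $\theta_{14}=\pi_{14}+g_{14}$ for both signs. The loss gradients there are $g_{14}-b_\pm=(0,\mp e)$. ∎

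## B Exact recovery

**Setup.** The map $I-\eta\nabla A$ is nonexpansive. Hence $\theta_j$ is $j\eta$-Lipschitz in $b$, and

$$
\|\theta_j\|\le j\eta\|b\|,\qquad\|\nabla\mathcal L_b(\theta_j)\|\le\|b\|. \tag{6}
$$

If $\Psi$ is differentiable and $\mu$-strongly convex, its conjugate $\Psi^*$ has a $1/\mu$-Lipschitz gradient, which inverts $\nabla\Psi$. For $\mathcal R=\Psi^*-A$, it follows that

$$
\theta_{\mathcal R}(b)=\nabla\Psi(b),\qquad\nabla\mathcal L_b+\nabla\mathcal R=\nabla\Psi^*-b. \tag{7}
$$

**Lemma 1 (Circulation bounds both errors).** Let $b(\phi)$, $0\le\phi\le2\pi$, be a smooth closed curve with $\|b'\|\le1$, and let $\Gamma=\oint\langle\theta_T,db\rangle$. Every label-free $\mathcal R$ satisfies

$$
\sup_\phi\|\theta_{\mathcal R}-\theta_T\|\ge\frac{|\Gamma|}{2\pi}.
$$

If $\mathcal R$ is $C^1$, then also

$$
\int_0^{2\pi}\|\nabla\mathcal L_b(\theta_T)+\nabla\mathcal R(\theta_T)\|\,d\phi\ge\frac{|\Gamma|}{\eta T}.
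$$

**Proof.** For the first bound, we may assume that $\theta_{\mathcal R}$ exists and is bounded on the curve. Let $V(\phi)=-\min(\mathcal L_{b(\phi)}+\mathcal R)$. Optimality gives

$$
V(\psi)\ge V(\phi)+\langle\theta_{\mathcal R}(b(\phi)),\,b(\psi)-b(\phi)\rangle .
$$

So $V$ is Lipschitz, and $V'=\langle\theta_{\mathcal R},b'\rangle$ almost everywhere. Since $V'$ integrates to zero, $\Gamma=\oint\langle\theta_T-\theta_{\mathcal R},db\rangle$, and the bound follows.

For the second bound, the residual is $\nabla(A+\mathcal R)(\theta_T)-b$. Its integral against $d\theta_T$ equals $-\oint\langle b,d\theta_T\rangle=\Gamma$. The curve $\theta_T$ has speed at most $\eta T$. ∎

**Theorem 2 (Designs with an exact regularizer).** Consider logistic regression with $T\ge3$ and $\eta\le1/\beta$. Let $U\subset(-1,1)^n$ be a nonempty open set of soft labels. The following are equivalent.

1. Some label-free $C^1$ regularizer matches the gradient exactly at $\theta_T(y)$ for all $y\in U$.
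2. For some label-free $\mathcal R$, the point $\theta_T(y)$ minimizes $\mathcal L_y+\mathcal R$ for all $y\in U$.
3. Every two rows of $X$ are parallel or orthogonal.

In particular, if $n,p\ge2$ and $X$ has a density, then almost surely no exact regularizer exists for any such $\eta$ and $T$.

**Proof.** Discard zero rows and restrict to the row space, which contains every $b$ and every iterate. A regularizer on this space extends to $\mathbb R^p$ by orthogonal projection. Differentiating (1) gives

$$
J:=\frac{\partial\theta_T}{\partial b}=\eta\,\big(I+M_{T-1}+M_{T-1}M_{T-2}+\dots+M_{T-1}\cdots M_1\big), \tag{8}
$$

where $M_j=I-\eta\nabla^2A(\theta_j)\succeq0$.

Suppose condition 3 holds. Then $A$ is a sum of functions of single coordinates in some orthonormal basis. Each coordinate of $\theta_T$ depends only on the same coordinate of $b$, with derivative at least $\eta$. Thus $\theta_T=\nabla\Psi$ for a strongly convex $\Psi$, and (7) gives conditions 1 and 2.

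Now suppose condition 1 or 2 holds. By Lemma 1, the circulation vanishes on all small circles in the open set $X^\top U$, so $J$ is symmetric there. Since $J$ is real analytic, it is symmetric for every $b$. Assume for contradiction that two rows are neither parallel nor orthogonal, and let $P$ be the plane they span.

*Reduction to the plane.* Choose $v\perp P$ with $\langle x,v\rangle\ne0$ for every row $x\notin P$. Take $b=b_0+sv$ with $b_0\in P$, and let $s\to\infty$. Since $\nabla A$ is bounded, $\theta_j=j\eta sv+O(1)$.

For $j\ge1$, each row outside $P$ then contributes a constant gradient and zero curvature in the limit. The projections of the iterates onto $P$ converge to

$$
\vartheta_1=\eta b_0,\qquad\vartheta_{j+1}=\vartheta_j+\eta\,(b_0-f-\nabla A_P(\vartheta_j)).
$$

Here $A_P$ collects the rows in $P$, and $f$ is a fixed vector. So the $2\times2$ matrix (8), formed with $M_j=I-\eta\nabla^2A_P(\vartheta_j)$, is symmetric for every $b_0$.

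*Choice of axes.* Among ordered pairs $(x,x')$ of nonparallel rows in $P$, choose one that minimizes $c=\operatorname{dist}(x',\mathbb Rx)$. One of our two original rows is neither parallel nor orthogonal to $x'$. Hence $c<\|x'\|$, so $x$ and $x'$ are not orthogonal.

Put the first axis along $x$. Changing the sign of a row leaves $A_P$ unchanged, so write the rows in $P$ as $(a_i,c_i)$ with $c_i\ge0$. Every $c_i$ is zero or at least $c$, and some row has $c_i=c$ and $a_i\ne0$. Therefore

$$
E(\mu)=\sum_{i:\,c_i=c}a_ie^{-2a_i\mu}
$$

is strictly decreasing. Fix $\mu$ with $E(\mu)\ne0$.

*The leading asymmetric term.* Take $\vartheta_1=(\mu,\nu)$ with $\nu\to\infty$, and put $\varrho=e^{-2c\nu}$. Then $\vartheta_j=(0,j\nu)+O(1)$, and

$$
M_j=\operatorname{diag}(1-h_j,\,1)+O(\varrho^j),\qquad(M_1)_{12}=-4\eta c\,\varrho\,(E(\mu)+o(1)).
$$

The numbers $h_j\le1$ come from the rows on the first axis. They stay bounded away from zero because the first coordinate of $\vartheta_j$ is bounded.

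Every term of (8) except the last is diagonal up to $O(\varrho^2)$. Hence

$$
J_{12}-J_{21}=\eta\Big(\prod_{j=2}^{T-1}(1-h_j)-1\Big)(M_1)_{12}+O(\varrho^2).
$$

Since $T\ge3$, the product is nonempty and bounded away from one. The right side is therefore nonzero for large $\nu$, a contradiction. ∎

## C Optimal approximation

**Setup.** Write $t=\eta T$ and $\kappa=\min\{1,(\eta\beta)^2(T-1)(T-2)\}$.

**Theorem 3 (Worst-case error of the best regularizer).** There is an absolute constant $c>0$ such that the following hold for all $\beta>0$ and $0<\eta\le1/\beta$.

**(a)** Let $T\ge1$, and let $A$ be any convex $\beta$-smooth function with $\nabla A(0)=0$. There are label-free regularizers $\mathcal R\in C^1$ and $\mathcal R'$ such that, for every $b$,

$$
\|\nabla\mathcal L_b(\theta_T)+\nabla\mathcal R(\theta_T)\|\le18\kappa\,\|\nabla\mathcal L_b(\theta_T)\|,\qquad
\|\theta_{\mathcal R'}-\theta_T\|\le18\kappa\,t\|b\| .
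$$

**(b)** For every $T\ge3$, there are a logistic design with $p=2$ and $\|X^\top X\|\le\beta$, and a distribution of soft labels with $b\ne0$, such that:

- every label-free $C^1$ regularizer has $R^2_{\rm grad}\le1-c\kappa^2$;
- every label-free regularizer has $\sup_y\|\theta_{\mathcal R}-\theta_T\|/(t\|b\|)\ge c\kappa$, with the supremum over the support of the distribution.

The normalization $t\|b\|$ is the bound on $\|\theta_T\|$ from (6). For $T\le2$ we have $\kappa=0$, so recovery is exact.

**Proof of (a).** First suppose that $T\le2$ or $\beta t\le\frac12$. Define

$$
\Psi(b)=\frac t2\|b\|^2-\sum_{j=1}^{T-1}\frac{A(j\eta b)}j,\qquad\mathcal R=\mathcal R'=\Psi^*-A .
$$

The function $\Psi$ is strongly convex, with modulus $t-\eta^2\beta\binom T2\ge t/2$.

By (1) and (6), $\|\theta_j-j\eta b\|\le\eta^2\beta\binom j2\|b\|$. Therefore

$$
\|\theta_T-\nabla\Psi(b)\|\le\eta\sum_{j<T}\|\nabla A(\theta_j)-\nabla A(j\eta b)\|\le\eta^3\beta^2\binom T3\|b\|=\frac{\kappa t\|b\|}6 .
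$$

By (7), this bounds the retraining error, and the gradient residual is at most $\kappa\|b\|/3$. Both vanish if $T\le2$. If $\beta t\le\frac12$, then $\|\nabla\mathcal L_b(\theta_T)\|\ge\|b\|/2$, which gives the claim.

In the remaining case, $(T-1)(T-2)\ge2T^2/9$ implies $\kappa\ge1/18$. Take $\mathcal R=0$, and let $\mathcal R'$ be zero at the origin and infinite elsewhere. ∎

**Proof of (b).** We compute the circulation for a model loss, and then make the loss logistic. Let

$$
a(x)=\log\cosh x_1+\tfrac12(x_1+x_2)^2+\tfrac12x_2^2,\qquad A(\theta)=\lambda t\,a(\theta/t),
$$

where $\lambda=\min\{\beta t/4,\lambda_0\}$ and $\lambda_0$ is a small absolute constant. The function $a$ is $4$-smooth, so $A$ is $\beta$-smooth. Take $b=(\cos\phi,\sin\phi)$ with $\phi$ uniform, and put $s_j=j/T$.

By (6), the points $\theta_j/t$ stay in the unit disk, where $a$ has bounded derivatives of every fixed order. Expanding (1) twice gives

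$$
\frac{\theta_T}t=b-\frac\lambda T\sum_{j<T}\nabla a(s_jb)+\frac{\lambda^2}{T^2}\sum_{1\le i<j<T}\nabla^2a(s_jb)\nabla a(s_ib)+O(\lambda^3),
$$

with an absolute constant in the remainder. The first two terms are gradients in $b$, so they have no circulation.

For $0<s<s'\le1$, discarding exact differentials gives

$$
\begin{aligned}
\oint\langle\nabla^2a(s'b)\nabla a(sb),db\rangle
&=\oint\Big(\tanh(sb_1)\,db_2+\frac s{s'}\,b_2\,d\tanh(s'b_1)\Big)\\
&=s\,\big(F(s)-F(s')\big),
\end{aligned}
$$

where

$$
F(s)=\int_0^{2\pi}\frac{\tanh(s\cos\phi)}s\cos\phi\,d\phi .
$$

The function $F$ extends continuously to $[0,1]$. It is strictly decreasing, because $\tanh(v)/v$ is strictly decreasing for $v>0$. Thus

$$
\sigma_T=T^{-2}\sum_{1\le i<j<T}s_i\big(F(s_i)-F(s_j)\big)
$$

is positive for every $T\ge3$, and converges to a positive integral as $T\to\infty$. So $\sigma=\inf_{T\ge3}\sigma_T>0$. For small enough $\lambda_0$, we obtain $\Gamma\ge\sigma\lambda^2t/2$.

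Now replace each of the two terms $v^2/2$ in $a$ by $m^2\log\cosh(v/m)$, for an integer $m$. This does not increase the smoothness constant, and the gradients converge locally uniformly as $m\to\infty$. Take $m\ge2/\lambda$ large enough that $\Gamma\ge\sigma\lambda^2t/4$.

The resulting loss is $\lambda t$ times a logistic loss. It has one row $(1,0)/t$, and $m^2$ copies each of $(1,1)/(mt)$ and $(0,1)/(mt)$. Labels $0,y',y''$ on these three groups give $b=\lambda m\,(y',\,y'+y'')$. So the whole unit circle is realized by soft labels.

Since $\lambda^2$ is at least an absolute constant times $\kappa$, Lemma 1 gives the retraining bound. With Jensen's inequality and (6), it also gives

$$
1-R^2_{\rm grad}\ge\Big(\frac{\Gamma}{2\pi t}\Big)^2\ge c\kappa^2 .
$$

Finally, remove the prefactor by passing to $\mathcal L(\sqrt{\lambda t}\,\theta)/(\lambda t)$. This is an ordinary logistic loss with the same smoothness constant. At the same step size, its iterates, gradients and $b$ are all divided by $\sqrt{\lambda t}$, so both error ratios are unchanged. ∎

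## D Related work on representing early stopping

**Positive results.** Exact penalties are known for least squares [2, 7]. For other convex losses, [8, 9, 10] compare gradient descent with ridge regularization in path or risk. In particular, Wu et al. [9] show that a ridge solution lies within $\|\theta_T\|/\sqrt2$ of $\theta_T$. Theorem 1 shows that such closeness guarantees neither a gradient fit nor agreement on individual predictions.

Qian and Qian [11] give geometric conditions under which the path for one fixed loss is a regularization path. Their penalty is built from that path, and so depends on the labels.

**Negative results.** Dauber et al. [5] rule out distribution-independent implicit regularizers in convex optimization, choosing the loss after the regularizer. They also limit what distribution-dependent regularizers can say about the generalization of SGD. Vardi and Shamir [4] rule out nontrivial data-independent regularizers for a ReLU neuron, and suggest simple data dependence as a possible remedy.

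Our bounds concern the finite-time tests of [1]. The design is fixed first, and the regularizer may use all of it. Theorem 1(c) also allows limited access to the labels.

**Techniques.** Charles and Rush [6] use Jacobian symmetry to ask whether gradient descent is a gradient map of its *initialization*. They prove that it is for generalized linear models with orthogonal data, and leave the characterization of such models open. The sufficiency part of Theorem 2 is the analogue of their result when the *labels* vary. Our converse concerns this latter setting.

Inequality (2) and Lemma 1 rest on the classical link between minimizers and cyclic monotonicity [12, 13]. Circulation also yields regret lower bounds in [14]. The interpolation step in Proposition 1 is in the style of [15]. That successive projections can reverse a vector is classical. Theorem 1 realizes this effect within a single logistic loss.
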